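\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\exo}{_{\mathsf{x}}}
\newcommand{\ndo}{_{\mathsf{n}}}
\newcommand{\shapley}{\mathrm{Shapley}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bis}{\textup{\#BIS}}
\newcommand{\edge}{\textsc{Edge}}

\begin{document}

\title[The Shapley Value of Tuples in Recursive Query Answering]{Approximating the Shapley Value of Tuples in Recursive Query Answering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Shapley value of a database tuple measures its share in the answer to a query. It is known to have a multiplicative approximation scheme (FPRAS) for every union of conjunctive queries. We prove a conditional converse for all queries closed under homomorphisms, including all of Datalog, over schemas of any arity and with exogenous tuples allowed. The converse is relative to \bis, the problem of approximately counting the independent sets of a bipartite graph. Given a sufficiently large minimal support of the query, we reduce \bis{} in polynomial time to approximating Shapley values within a factor $2^{m^{1-\delta}}$, where $m$ is the number of endogenous tuples and $\delta>0$ is fixed. Hence, if \bis{} has no FPRAS, then a monadic Datalog query, or a union of conjunctive two-way regular path queries, has an FPRAS exactly when it is equivalent to a union of conjunctive queries. The same dichotomy holds for \emph{every} homomorphism-closed query under the stronger assumption that \bis{} is hard for nonuniform algorithms at all large input sizes. The hardness results extend to all nondegenerate semivalues.
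\end{abstract}

\maketitle

\section{Introduction}

The Shapley value~\cite{Sha53} divides the wealth of a cooperative game among its players. The players join in a uniformly random order, and each is paid the expected increase in wealth at its arrival. Livshits, Bertossi, Kimelfeld and Sebag~\cite{LBKS21} brought this value to query answering. The facts (tuples) of a database are split into \emph{exogenous} facts, which are always present, and \emph{endogenous} facts, which are the players. The wealth is the query result. For a monotone Boolean query, the Shapley value of a fact is thus the probability that its arrival is the one that makes the query true.

Livshits et al.\ showed that exact computation is \#P-hard already for simple conjunctive queries, and later work tied it closely to probabilistic query evaluation~\cite{DFKM22,BFL24a}. Their main general tractability result concerns approximation: every \emph{Union of Conjunctive Queries} (UCQ) has a multiplicative \emph{Fully Polynomial Randomized Approximation Scheme} (FPRAS). The reason is the \emph{gap property}. For a UCQ, a nonzero Shapley value is at least inverse polynomial, so it suffices to sample random orders.

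This guarantee says nothing about recursion, and so it misses one of their own examples, graph reachability. Which other queries have an FPRAS? The failure of plain sampling does not settle the question. For instance, the probability that two nodes are connected in a random subgraph can be exponentially small, and yet it has an FPRAS~\cite{FG24,FFG26}.

In this article, we answer the question for all queries that are \emph{closed under homomorphisms}. This class contains Datalog, path queries, and the standard ontology-mediated queries. We allow arbitrary arities, constants, and disconnected queries. A query of this class is \emph{bounded} if it is equivalent to a UCQ. By Rossman's theorem~\cite{Ros08}, these are exactly its first-order members. Our benchmark for intractability is \bis, the problem of approximately counting the independent sets of a bipartite graph~\cite{DGGJ04}. It is conjectured to have no FPRAS, and the fastest algorithm that we know of takes time $\exp(\widetilde O(n^{1/3}))$~\cite{LY26}.

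Our main result is a single reduction that works for every homomorphism-closed query. It receives a bipartite graph and a sufficiently large \emph{minimal support} of the query, that is, a minimal database that satisfies it. It approximates the number of independent sets from estimates of Shapley values that may be off by a factor $2^{m^{1-\delta}}$, where $m$ is the number of endogenous facts. The reduction uses exogenous facts. Its consequences are as follows.
\begin{itemize}
\item Assume that \bis{} is hard for nonuniform algorithms at all large input sizes. Then a homomorphism-closed query has an FPRAS \emph{if and only if} it is bounded. An unbounded query does not even have a polynomial-time $2^{m^{1-\delta}}$-approximation.
\item The usual assumption, that \bis{} has no FPRAS, suffices whenever large minimal supports can be generated in polynomial time. This covers all unbounded queries in monadic Datalog, all unbounded unions of conjunctive two-way regular path queries, and all path queries between two distinct nodes with an infinite context-free language.
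\item Without any assumption, a homomorphism-closed query has the gap property if and only if it is bounded.
\end{itemize}
Under the stronger assumption, then, plain sampling already approximates every homomorphism-closed query that can be approximated efficiently. Changing the measure does not help, since the hardness extends to all nondegenerate semivalues.

The closest earlier result is the dichotomy of Khalil and Kimelfeld~\cite{KK23} for conjunctive (one-way) regular path queries. They show that if a nonredundant atom has an infinite language, then it is NP-hard to decide whether the Shapley value is zero. Bienvenu, Figueira and Lafourcade~\cite{BFL24b} follow the same route for ontology-mediated queries that express directed reachability. Where it applies, NP-hardness is a stronger conclusion than ours. However, zero testing cannot give a general classification, as it takes polynomial time for undirected reachability. Khalil and Kimelfeld also left open the case of acyclic graphs, for which we obtain \bis-hardness.

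Our proof borrows several ideas. The zigzag iteration, and the case distinction on whether it preserves the query, come from the work of Amarilli and Ceylan~\cite{AC22} on exact probabilistic evaluation over binary schemas. The encoding of independent sets by minimum cuts is due to Provan and Ball~\cite{PB83}, and it underlies the \bis-hardness of network unreliability~\cite{FG24,FFG26}. Two steps are new. One is a polynomial-time procedure that finds a suitable pair of facts in any large minimal support, in any arity. The other combines the resulting hard instance with many facts that must all arrive first, without letting the two parts interfere. The second step is essential, since hard instances of the first kind exist even for conjunctive queries, where an FPRAS is available.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:shapley} illustrates the Shapley value for recursive queries. We prove the classification in Section~\ref{sec:complexity} and extend the hardness to other measures in Section~\ref{sec:measures}. Section~\ref{sec:conclusions} lists open problems.

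\section{Preliminaries}\label{sec:prelim}

\subsection*{Databases}
We fix a finite relational schema with maximum arity $r\ge1$. A \emph{database} is a finite set of facts. We write $\const(f)$ for the set of constants of a fact $f$, and $D-f$ for $D\setminus\{f\}$. Let $Z$ be a finite set of constants. We write $\out_Z(f)=\const(f)\setminus Z$, and say that $f$ is \emph{over} $Z$ if this set is empty. A \emph{$Z$-homomorphism} from $D$ to $D'$ is a mapping of constants that fixes every element of $Z$ and takes each fact of $D$ to a fact of $D'$. We write $D\to_Z D'$ if one exists.

The \emph{sum} $D\oplus_Z D'$ is the union of $D$ and $D'$ after their constants outside $Z$ are renamed apart. Homomorphisms of the summands can be combined, so
\begin{equation}\label{eq:sum}
D\oplus_Z D'\to_Z F\quad\text{if and only if}\quad D\to_Z F\text{ and }D'\to_Z F.
\end{equation}
We use this throughout, and omit the subscript $Z$ when it is clear.

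\subsection*{Queries}
We fix a finite set $C$ of constants that queries may mention. A Boolean query $q$ is \emph{homomorphism-closed} if $D\models q$ and $D\to_C D'$ imply $D'\models q$. Such a query is monotone. Datalog, which we always take without negation and inequalities, defines only homomorphism-closed queries. An answer to a non-Boolean query is handled by adding its constants to $C$.

A \emph{support} of $q$ is a database that satisfies $q$. It is \emph{minimal} if no proper subset is a support. A homomorphic image of a support is a support. Hence, for a minimal support $M$,
\begin{equation}\label{eq:size}
D\models q\text{ and }D\to_C M\quad\text{imply}\quad|D|\ge|M|.
\end{equation}
The query $q$ is \emph{bounded} if its minimal supports have bounded size, or equivalently, if it is equivalent to a UCQ. We count the two constant queries as UCQs. An unbounded query has \emph{constructible supports} if, given $j$, one can compute a minimal support with at least $j$ facts in time polynomial in $j$.

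\subsection*{Approximation}
We study data complexity, so the query is fixed. A \emph{$\rho$-approximation} of $v\ge0$ is a number in $[v/\rho,\rho v]$. A randomized algorithm must return one with probability at least $3/4$, which can be amplified by taking medians. An \emph{FPRAS} returns a $(1+\epsilon)$-approximation in time polynomial in the input size and $1/\epsilon$.

We denote by $I(G)$ the number of independent sets of a graph $G$, and by \bis{} the problem of approximating $I(G)$ for bipartite $G$. We refer to two assumptions.
\begin{itemize}
\item[(A1)] \bis{} has no FPRAS.
\item[(A2)] No randomized polynomial-time algorithm with polynomial advice (depending only on $n$) computes a $2$-approximation of $I(G)$ on all $n$-vertex bipartite graphs $G$ for infinitely many $n$.
\end{itemize}
A polynomial-time $2$-approximation yields an FPRAS: apply it to $O(1/\epsilon)$ disjoint copies of $G$ and take the corresponding root. Assumption (A1) is the standard conjecture, and (A2) is its nonuniform, almost-everywhere strengthening.

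\section{Shapley Value for Recursive Queries}\label{sec:shapley}

Let $q$ be a monotone Boolean query. Let $D$ be a database that is partitioned into exogenous facts $D\exo$ and endogenous facts $D\ndo$. We always write $m=|D\ndo|$.

\begin{defi}[\cite{LBKS21}]
A fact $f\in D\ndo$ is \emph{pivotal} for a set $E\subseteq D\ndo-f$ if $D\exo\cup E\cup\{f\}\models q$ and $D\exo\cup E\not\models q$. The \emph{Shapley value} of $f$ is
\[
\shapley(D,q,f)=\sum_{E\,:\,f\text{ is pivotal for }E}\frac{|E|!\,(m-|E|-1)!}{m!}.
\]
\end{defi}

Let $\pi(p)$ be the probability that $f$ is pivotal for a random set $E$ that contains each fact of $D\ndo-f$ independently with probability $p$. The coefficient of $E$ above equals $\int_0^1p^{|E|}(1-p)^{m-|E|-1}\,dp$. This gives Owen's formula~\cite{Owe72}:
\begin{equation}\label{eq:owen}
\shapley(D,q,f)=\int_0^1\pi(p)\,dp.
\end{equation}

\begin{exa}\label{ex:reach}
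Let $q_{\mathrm{dir}}$ ask for a directed $\edge$-path from $s$ to $t$, and let $q_{\mathrm{und}}$ ask for a path that may traverse edges in either direction. Let $D$ consist of a path from $s$ to $t$ with $L+1$ endogenous edges, one of which is $f$, and $h$ further disjoint paths, each with one exogenous and one endogenous edge. For both queries,
\[
\pi(p)=p^L(1-p)^h\qquad\text{and}\qquad\shapley(D,q,f)=\frac{L!\,h!}{(L+h+1)!}.
\]
This is exponentially small when $L=h$. A similar calculation refutes the gap property for queries with negation~\cite{RKL20}. When $L$ is much larger than $h$, the factor $p^L$ concentrates the integral~\eqref{eq:owen} on large $p$, where it is rare for the rest of the database to violate the query. We will make the probability of this rare event encode $I(G)$.

For $q_{\mathrm{und}}$ it is easy, on any database, to decide whether the Shapley value of $f$ is zero: contract the exogenous edges and test whether $f$ lies on a simple path from $s$ to $t$.\qed
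\end{exa}

\begin{exa}\label{ex:equal}
Let $q_{\mathrm{eq}}$ ask for two directed paths of equal length, one from an $A$-node to a $B$-node and one from an $A'$-node to a $B'$-node. This Datalog query has constructible supports. The disjoint union of two databases can satisfy $q_{\mathrm{eq}}$ although neither of them does. So, in general, we cannot simply place a hard instance next to a large minimal support, since either part may supply what the other lacks.\qed
\end{exa}

\section{Complexity Results}\label{sec:complexity}

The following theorem is our classification.

\begin{thm}\label{thm:dichotomy}
Let $q$ be a homomorphism-closed query and let $0<\delta<1$.
\begin{enumerate}
\item If $q$ is bounded, then $\shapley(D,q,f)$ has an FPRAS.
\item If $q$ is unbounded, then, assuming \textup{(A2)}, $\shapley(D,q,f)$ has no randomized polynomial-time $2^{m^{1-\delta}}$-approximation.
\item If $q$ is unbounded and has constructible supports, then the conclusion of \textup{(2)} holds assuming only \textup{(A1)}.
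\end{enumerate}
\end{thm}

Part (1) is the result of Livshits et al. Parts (2) and (3) follow from an unconditional reduction.

\begin{thm}\label{thm:reduction}
Let $q$ be a homomorphism-closed query and let $0<\delta<1$. There are a constant $\kappa$ and a polynomial-time oracle algorithm with the following property. Its input is a number $n\ge2$, a bipartite graph $G$ with at most $n$ vertices, and a minimal support $M$ of $q$ with $|M|\ge n^\kappa$. If the oracle returns $2^{m^{1-\delta}}$-approximations of $\shapley(D,q,f)$, then the output is a $2$-approximation of $I(G)$. Every database $D$ given to the oracle satisfies $D\to_C M$.
\end{thm}

We recall the tractability side in Section~\ref{sec:tractable} and prove the hardness side in Section~\ref{sec:hard}. Section~\ref{sec:languages} treats specific query languages.

\subsection{Tractability side}\label{sec:tractable}
For completeness, here is the argument of~\cite[Section~4.3]{LBKS21}. Suppose that all minimal supports have at most $w$ facts and that $f$ is pivotal for $E$. Choose a minimal support $M\subseteq D\exo\cup E\cup\{f\}$. By monotonicity, $f$ is pivotal for $E\cap M$, which has fewer than $w$ facts. The coefficient of this set is at least $m^{-w}$. So the Shapley value is zero or at least $m^{-w}$, and averaging over $O(m^w/\epsilon^2)$ random orders is an FPRAS.

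\subsection{Hardness side}\label{sec:hard}
Fix $q$ and a nonempty minimal support $M$. In particular, $\emptyset\not\models q$.

The oracle allows us to evaluate $q$. Given $D=\{f_1,\dots,f_j\}$, ask for each $i$ for the Shapley value of $f_i$ in the database with exogenous facts $f_1,\dots,f_{i-1}$ and the single endogenous fact $f_i$. Then $D\models q$ if and only if some answer is nonzero. In the rest of this subsection, polynomial-time algorithms may therefore evaluate $q$ on databases that have a $C$-homomorphism to $M$.

The proof has four steps. We find two facts that cannot be separated, turn them into one of two kinds of gadgets, encode $G$ by either kind, and estimate the integral~\eqref{eq:owen}.

\subsubsection{Inseparable facts}

\begin{defi}
A \emph{pattern} is a tuple $(Z,K,P,\alpha,\beta)$, where $Z\supseteq C$ is a finite set of constants, $K$ and $P$ are databases, and $\alpha,\beta\in P$, such that:
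\begin{itemize}
\item the sets $X=\out_Z(\alpha)$ and $Y=\out_Z(\beta)$ are nonempty and disjoint;
\item $K\oplus_Z P\models q$ and $K\oplus_Z P\to_C M$.
\end{itemize}
The pattern is \emph{inseparable} if $K\oplus_Z(P-\alpha)\oplus_Z(P-\beta)\not\models q$.
\end{defi}

\begin{lem}\label{lem:inseparable}
There is a constant $b$, depending only on the schema and $C$, such that if $|M|>b$, then an inseparable pattern can be computed in time polynomial in $|M|$.
\end{lem}

\begin{proof}
We define the \emph{unfoldings} of a database $P$ by
\[
U_0(P,Z)=\{f\in P\mid f\text{ is over }Z\},\qquad
U_i(P,Z)=\bigoplus_{f\in P}U_{i-1}\big(P,Z\cup\const(f)\big),
\]
where the sum is $\oplus_Z$. The following properties are immediate by induction on $i$. We have $U_i(P,Z)\to_Z P$ and $|U_i(P,Z)|\le|P|^{i+1}$. If $P'\subseteq P$, then $U_i(P',Z)\to_Z U_i(P,Z)$. If all facts of $P$ are over $Z$, then $U_i(P,Z)=P$.

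Moreover, $U_i(P,Z)$ has a $Z$-homomorphism to a subset of itself whose size is bounded in terms of $i$, $|Z|$ and the schema. This is the usual argument for bounded tree-depth~\cite{NO06}. For $i=0$, there are boundedly many facts over $Z$. For $i>0$, each summand maps to a bounded subset of itself by induction. These subsets have boundedly many isomorphism types over $Z$, and we keep one of each type. Let $b$ be the bound for $i=r$ and $Z=C$.

The algorithm maintains a tuple $(Z,K,P,i)$ with $Z\supseteq C$ and three invariants:
\begin{itemize}
\item[(I1)] $K\not\models q$, while $K\oplus_Z P\models q$ and $K\oplus_Z P\to_C M$;
\item[(I2)] $|\out_Z(f)|\le i$ for all $f\in P$;
\item[(I3)] $U_i(P,Z)\to_Z K$.
\end{itemize}
It starts with $(C,U_r(M,C),M,r)$. If $U_r(M,C)$ were a support, then so would be a subset of it with at most $b$ facts, contradicting~\eqref{eq:size}. Hence the invariants hold initially.

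The invariants imply that some fact of $P$ is not over $Z$. Otherwise $P=U_i(P,Z)\to_Z K$, so $K\oplus_Z P\to_Z K$, contradicting (I1). In particular, $i\ge1$. One of the following two steps is now applied.

\smallskip\noindent\emph{Step 1: some $\alpha,\beta\in P$ have nonempty disjoint sets $\out_Z(\alpha)$ and $\out_Z(\beta)$.}
If $K\oplus(P-\alpha)\oplus(P-\beta)\not\models q$, return $(Z,K,P,\alpha,\beta)$. Otherwise, if $K\oplus(P-\beta)\models q$, replace $P$ by $P-\beta$. In the remaining case, replace $K$ by $K\oplus(P-\beta)$ and $P$ by $P-\alpha$. Either replacement preserves (I1) by the tests just made. It preserves (I2) and (I3) since $P$ shrinks and $K$ does not.

\smallskip\noindent\emph{Step 2: the nonempty sets $\out_Z(f)$, for $f\in P$, intersect pairwise.}
Choose $f\in P$ that is not over $Z$, and let $Z'=Z\cup\const(f)$. Rename the constants of $K$ outside $Z$ so that they avoid $Z'$. Let $V=U_{i-1}(P,Z')$ and $K'=K\oplus_{Z'}V$, and continue with $(Z',K',P,i-1)$.

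Invariant (I2) holds by the pairwise intersection, and (I3) holds by construction. For (I1), note that $V$ is a summand of $U_i(P,Z)$, up to renaming outside $Z$. Thus $V\to_Z K$. The two parts of $K'$ share only constants of $Z$, so $K'\to_Z K$ and $K'\not\models q$. Finally, $K'\oplus_{Z'}P$ contains $K\oplus_{Z'}P$, which is a copy of $K\oplus_Z P$. It also maps to this copy, because $V\to_{Z'}P$.

\smallskip
Every step that does not return decreases $|P|$ or $i$. Since the invariants always allow a further step, the algorithm returns within $|M|+r$ steps. Each step adds at most $|M|^r$ facts to $K$, so the running time is polynomial.
\end{proof}

\subsubsection{Short patterns and switches}
A \emph{network} is a simple bipartite graph with \emph{left} and \emph{right} nodes, some of which are \emph{marked}. Let $(Z,K,P,\alpha,\beta)$ be a pattern and $N$ a network. For an edge $e=(u,v)$ with left end $u$, let $\iota_e$ be the renaming that fixes $Z$ and maps
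\[
x\mapsto(x,u)\text{ for }x\in X,\qquad y\mapsto(y,v)\text{ for }y\in Y,\qquad z\mapsto(z,e)\text{ otherwise},
\]
where the pairs are fresh constants. Let $\alpha_u$ be $\alpha$ with every $x\in X$ replaced by $(x,u)$, and define $\beta_v$ analogously. We set
\[
P[N]=\bigcup_e\iota_e\big(P\setminus\{\alpha,\beta\}\big)\ \cup\ \{\alpha_u\mid u\text{ left, marked}\}\ \cup\ \{\beta_v\mid v\text{ right, marked}\}.
\]
Dropping the second coordinates is a $Z$-homomorphism from $P[N]$ to $P$, which we call the \emph{projection}. Only the facts $\alpha_u$ project to $\alpha$, and only the facts $\beta_v$ project to $\beta$. We say that $N$ \emph{maps to} $N'$ if some graph homomorphism preserves the sides and takes marked nodes to marked nodes. Applying it to the second coordinates gives $P[N]\to_Z P[N']$.

For odd $d$, let $W_d$ be the path with $d$ edges in which exactly the two ends are marked. Then $P[W_1]$ is a copy of $P$. We need two observations.
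\begin{itemize}
\item[(N1)] If $N$ has a path with at most $d$ edges from a marked left node to a marked right node, then $W_d$ maps to $N$. Indeed, follow the path and then go back and forth on its last edge.
\item[(N2)] If no edge of $N$ has two marked ends, then $N$ maps to $W_3$. Indeed, send each node to the unique node of $W_3$ with the same side and marking.
\end{itemize}

\begin{defi}
A pattern $(Z,K,P,\alpha,\beta)$ is \emph{short} if $K\oplus P[W_3]\not\models q$.

A \emph{switch} is a pattern $(Z,K,Q,\alpha,\beta)$ together with a fact $\gamma\in Q\setminus\{\alpha,\beta\}$ such that:
\begin{itemize}
\item[(S1)] $K\oplus(Q-\gamma)\not\models q$;
\item[(S2)] there are $Z$-homomorphisms $h_0\colon Q-\beta\to Q-\gamma$ and $h_1\colon Q-\alpha\to Q-\gamma$ such that $h_0$ fixes $X$ pointwise and $h_1$ fixes $Y$ pointwise.
\end{itemize}
For odd $d$, the switch has \emph{range $d$} if $K\oplus Q[W_d]\models q$.
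\end{defi}

\begin{exa}
Let $Z=\{s,t\}$ and $K=\emptyset$. Let $P=M$ consist of $\alpha=\edge(s,x)$, $\edge(x,y)$ and $\beta=\edge(y,t)$. Then $P[W_3]$ is the zigzag $s\to x_1\to y_1\leftarrow x_2\to y_2\to t$. The pattern is short for $q_{\mathrm{dir}}$. For $q_{\mathrm{und}}$, every $P[W_d]$ is a support. There the next proof produces a switch of arbitrary range in which $\gamma$ is a copy of $\edge(x,y)$.\qed
\end{exa}

\begin{lem}\label{lem:alternative}
If $|M|>b$, then one can compute in polynomial time either a short pattern or a switch of range $d$ for some $d\ge2|M|+1$.
\end{lem}

\begin{proof}
Take an inseparable pattern $(Z,K,P,\alpha,\beta)$ from Lemma~\ref{lem:inseparable}. Let $N_0$ have two disjoint edges $e_0=(u_0,v_0)$ and $e_1=(u_1,v_1)$, where exactly $u_0$ and $v_1$ are marked. Let $N_1$ be $N_0$ with the additional edge $(u_0,v_1)$. The database $P[N_0]$ is a copy of $(P-\beta)\oplus(P-\alpha)$, so $K\oplus P[N_0]\not\models q$. The database $P[N_1]$ contains a copy of $P$, so $K\oplus P[N_1]\models q$.

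Add the facts of $P[N_1]\setminus P[N_0]$ to $P[N_0]$ one at a time, until the sum with $K$ satisfies $q$. Let $Q$ be the result and $\gamma$ the last fact added. Then $(Z,K,Q,\alpha_{u_0},\beta_{v_1})$ is a pattern that satisfies (S1), and $P[N_0]\subseteq Q-\gamma$. For (S2), let $h_0$ be the projection followed by $\iota_{e_0}$. It maps $Q-\beta_{v_1}$ into $\iota_{e_0}(P-\beta)\subseteq P[N_0]$, and it fixes the constants of $\alpha_{u_0}$. Define $h_1$ symmetrically, using $\iota_{e_1}$. We have obtained a switch.

Let $d$ be the least power of $3$ with $d\ge2|M|+1$. If $K\oplus Q[W_d]\models q$, we are done. Otherwise, since $K\oplus Q[W_1]\models q$, we find a power $d'<d$ of $3$ such that
\[
K\oplus Q[W_{d'}]\models q\qquad\text{and}\qquad K\oplus Q[W_{3d'}]\not\models q.
\]
Let $\widetilde P=Q[W_{d'}]$. Together with $Z$, $K$, and the facts of the two marked ends, it forms a pattern. The database $\widetilde P[W_3]$ consists of three copies of the path joined end to end, with marks at the two outer ends. Hence it is a copy of $Q[W_{3d'}]$, and the pattern is short.
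\end{proof}

Given a switch and a network $N$, we write $\gamma_e=\iota_e(\gamma)$. These facts are distinct for distinct edges. To see this, note that $\const(\gamma)\not\subseteq Z\cup X$, since otherwise $h_0$ would map $\gamma$ to itself. Likewise, $\const(\gamma)\not\subseteq Z\cup Y$. So $\gamma$ has a constant outside $Z\cup X\cup Y$, or it has constants from both $X$ and $Y$. In either case $\gamma_e$ determines $e$.

A switch simulates cuts in a graph. Let $H$ be a loop-free directed multigraph with distinct vertices $s$ and $t$. The network $N_H$ has the vertices of $H$ as its right nodes. For every arc $a$ from $w$ to $w'$, it has a left node $u_a$ and the edges $(u_a,w)$ and $(u_a,w')$. It has one more left node $u_*$, adjacent to $s$. The marked nodes are $u_*$ and $t$. We call $\gamma_{(u_a,w')}$ the \emph{fact of the arc $a$}.

\begin{lem}\label{lem:cut}
Consider a switch of range $d$. Let $F$ be a set of arcs of $H$, and let $A$ be $Q[N_H]$ without the facts of the arcs in $F$.
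\begin{enumerate}
\item If $H$ has at most $(d-1)/2$ arcs, and the arcs outside $F$ connect $s$ and $t$ when directions are ignored, then $K\oplus A\models q$.
\item Suppose that a vertex set $R$ contains $s$ but not $t$, that no arc enters $R$, and that every arc leaving $R$ is in $F$. Then $A\to_Z Q-\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The network $N_H$ has a path from $u_*$ to $t$ with at most $d$ edges, such that $\gamma_e\in A$ for each of its edges $e$. Applying (N1) to this path gives $Q[W_d]\to_Z A$.

(2) Give color $0$ to $u_*$ and to the vertices in $R$, and color $1$ to the other vertices of $H$. Give $u_a$ the color of the tail of $a$. If the ends of an edge $e$ have different colors, then its left end has color $0$, its right end has color $1$, and $\gamma_e\notin A$.

On the copy belonging to an edge $e$, apply $\iota_e^{-1}$ followed by $h_0$ if both ends have color $0$, by $h_1$ if both have color $1$, and by the identity otherwise. In every case, the facts of this copy that lie in $A$ are sent into $Q-\gamma$. It remains to check that the mappings agree on shared constants. All of them fix $Z$. At a left node of color $0$, only $h_0$ and the identity are used, and they agree on $X$. At a right node of color $1$, only $h_1$ and the identity are used, and they agree on $Y$. At any other node, a single mapping is used. Finally, $\alpha_{u_*}$ is sent to $\alpha$ and $\beta_t$ to $\beta$, both of which are in $Q-\gamma$.
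\end{proof}

\subsubsection{Encoding a bipartite graph}
Both outcomes of Lemma~\ref{lem:alternative} lead to a database of the following form.

\begin{prop}\label{prop:encoding}
If $|M|>b$, then one can compute in polynomial time an integer $L\ge|M|-1$, polynomially bounded in $|M|$, with the following property. Let $G$ be a bipartite graph with at most $n$ vertices, at least one edge, and no isolated vertices. Let $\ell,k\ge1$ be integers with $\ell kn^2\le L$. Then one can compute in polynomial time a database $D\to_C M$, a fact $f\in D\ndo$, and integers $1\le c\le g\le n^2$, as follows.

The set $D\ndo-f$ is the disjoint union of a set $S$ of $L$ facts and $k$ \emph{blocks}. A block consists of $g$ disjoint \emph{bundles} of $\ell$ facts each. It has a family $\mathcal C$ of exactly $I(G)$ sets of $c$ bundles, and one member of $\mathcal C$ can be computed. For $E\subseteq D\ndo-f$, call a bundle \emph{empty} if it is disjoint from $E$. Call a block \emph{quiet} if its set of empty bundles is in $\mathcal C$. Call it \emph{loud} if this set has at most $c$ elements and is not in $\mathcal C$. Then:
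\begin{itemize}
\item[(a)] if $f$ is pivotal for $E$, then $S\subseteq E$ and no block is loud;
\item[(b)] if $S\subseteq E$ and all blocks are quiet, then $f$ is pivotal for $E$.
\end{itemize}
\end{prop}

\begin{proof}
Let $V_1$ and $V_2$ be the sides of $G$. We apply Lemma~\ref{lem:alternative} and distinguish its two outcomes. In both, $\mathcal C$ will be in explicit bijection with the independent sets of $G$, so the empty set gives a computable member. In both, every summand of $D$ maps over $Z$ to the support of the pattern, so $D\to_C M$.

\medskip\noindent\textbf{Case 1: a short pattern $(Z,K,P,\alpha,\beta)$.}
Let $T=K\oplus P[W_3]$. Then $T\not\models q$ and $T\oplus P\models q$. By deleting facts greedily, choose
\begin{itemize}
\item first, a minimal $P'\subseteq P$ with $T\oplus P'\models q$, and
\item then, a minimal $K'\subseteq T$ with $K'\oplus P'\models q$.
\end{itemize}
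The database $P[W_3]$ contains copies of $P-\alpha$ and of $P-\beta$. Since $T\not\models q$, it follows that $\alpha,\beta\in P'$. Every fact of $P$ over $Z$ is already in $T$, so $P'$ has no such fact. Let $f$ be the fact $\alpha$ of $P'$, let $S=(K'\oplus P')-f$, and let $L=|S|$. The support $K'\oplus P'$ maps to $M$, so $L\ge|M|-1$ by~\eqref{eq:size}.

Let $G^*$ be the bipartite graph that has a left vertex $w^-$, a right vertex $w^+$ and the edge $w^-w^+$ for every vertex $w$ of $G$. In addition, it has the edge $v^-w^+$ for every edge $vw$ of $G$ with $v\in V_1$. Let $c=|V_1|+|V_2|$ and $g=2c\le n^2$. A vertex cover of $G^*$ with at most $c$ elements contains exactly one of $w^-$ and $w^+$ for each $w$. Such a selection is a cover if and only if
\[
\{v\in V_1\mid v^-\text{ is not selected}\}\cup\{w\in V_2\mid w^+\text{ is not selected}\}
\]
is independent in $G$. Hence $G^*$ has exactly $I(G)$ covers of size $c$ and no smaller cover. These covers form $\mathcal C$.

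Let $N$ be the network obtained from $G^*$ by replacing each vertex by $\ell$ marked nodes and each edge by a complete bipartite graph. Let $D$ be the sum of $K'$, $P'$ and $k$ copies of $P'[N]$. No two summands share a fact, since $P'$ has no fact over $Z$. The endogenous facts are those of $K'$ and $P'$, together with the facts $\alpha_u$ and $\beta_v$ of the copies of $P'[N]$. Each copy gives a block, with one bundle for each vertex of $G^*$.

Fix $E\subseteq D\ndo-f$, and write
\[
D\exo\cup E\cup\{f\}=K''\oplus P''\oplus A,
\]
where $K''\subseteq K'$ and $f\in P''\subseteq P'$. Here $A=P'[N_E]$, where $N_E$ consists of the $k$ copies of $N$ with only the marks selected by $E$. If some block is loud, then $N_E$ has an edge with two marked ends. If all blocks are quiet, then it has none. When it has none, (N2) gives $A\to_Z P[W_3]\to_Z T$.

For (a), suppose that $f$ is pivotal for $E$. As $A\to_Z P'$, we get $K''\oplus P'\models q$, so $K''=K'$ by the minimality of $K'$. If $N_E$ had an edge with two marked ends, then $A$ would contain a copy of $P'$, and $K'\oplus A$ would satisfy $q$ without $f$. So no block is loud, and $A\to_Z T$. Therefore $T\oplus P''\models q$, and $P''=P'$ by the minimality of $P'$. Thus $S\subseteq E$.

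For (b), the database with $f$ contains the support $K'\oplus P'$. The database without $f$ maps to $T\oplus(P'-f)$, which violates $q$ by the minimality of $P'$.

\medskip\noindent\textbf{Case 2: a switch $(Z,K,Q,\alpha,\beta)$, $\gamma$ of range $d\ge2|M|+1$.}
Let $T=K\oplus(Q-\gamma)$, so that $T\not\models q$. Let $L=|M|-1$, and let $H_0$ be a directed path from $s$ to $t$ with $L+1$ arcs.

The multigraph $H$ has the vertices of $G$ and two more vertices $s$ and $t$. For every edge $vw$ of $G$ with $v\in V_1$, it has a \emph{route} $s\to v\to w\to t$. Each of the three steps of a route is a new bundle of $\ell$ parallel arcs. Let $c$ be the number of edges of $G$, and let $g=3c\le n^2$. For an independent set $J$ of $G$, let
\[
R_J=\{s\}\cup(V_1\setminus J)\cup(V_2\cap J).
\]
No arc enters $R_J$, and exactly one bundle of each route leaves it. Let $C_J$ be the set of these $c$ bundles, and let $\mathcal C$ consist of all sets $C_J$. Every vertex of $G$ lies on a route, so $C_J$ determines $J$, and $|\mathcal C|=I(G)$.

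Conversely, suppose that the removal of at most $c$ bundles disconnects $s$ from $t$, ignoring directions. Then exactly one bundle is removed from each route. Let $R$ be the remaining component of $s$. On each route, the vertices before the removed bundle are in $R$. Those after it are connected to $t$, and so are not in $R$. Hence $J=(V_1\setminus R)\cup(V_2\cap R)$ is independent, and the removed set is $C_J$.

Let $D$ be the sum of $T$, $Q[N_{H_0}]$ and $k$ copies of $Q[N_H]$. The endogenous facts are the facts of the arcs. They are not over $Z$, so each belongs to a single summand. In particular, all of $T$ is exogenous. Let $f$ be the fact of one arc of $H_0$, and let $S$ consist of the facts of the other arcs of $H_0$. Each copy of $Q[N_H]$ gives a block.

Both $H_0$ and $H$ have at most $L+1\le(d-1)/2$ arcs, so Lemma~\ref{lem:cut} applies to them. Fix $E$, and consider the parts of the summands that are present. The part of a loud block satisfies $q$ together with $T$, and the part of a quiet block maps to $T$. The summand of $H_0$ satisfies $q$ together with $T$ if it is complete. It maps to $T$ if the fact of some arc is missing: take for $R$ the vertices before that arc.

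For (a), if a block is loud, then $q$ holds without $f$. If $S\not\subseteq E$, then the summand of $H_0$ maps to $T$ even when $f$ is present, so $D\exo\cup E\cup\{f\}\to_Z D\exo\cup E$. In neither case is $f$ pivotal. For (b), with $f$ the summand of $H_0$ is complete, so $q$ holds. Without $f$ every summand maps to $T$, so $q$ fails.
\end{proof}

\subsubsection{Recovering the count}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
An isolated vertex multiplies $I(G)$ by two. So we may assume that $G$ has an edge and no isolated vertex. Write $I=I(G)$. Choose $\kappa$ so that, for all $n\ge2$, the bound $|M|\ge n^\kappa$ implies $|M|>b$ and $(|M|-1)^\delta\ge288n^4$. Obtain $L$ from Proposition~\ref{prop:encoding}, and apply the proposition with
\[
\ell=n^2+3\le2n^2\qquad\text{and}\qquad k=\Big\lfloor\frac{L}{24n^4}\Big\rfloor\ge\frac{L}{48n^4}.
\]
Then $\ell kn^2\le L/12$. In particular, $h=\ell ck$ satisfies $h\le L/12$, and $m\le2L$.

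Let $E$ contain each fact of $D\ndo-f$ independently with probability $p$. The bundles are empty independently, each with probability $\lambda=(1-p)^\ell$. For every block,
\[
\Pr[\text{quiet}]=I\lambda^c(1-\lambda)^{g-c}
\qquad\text{and}\qquad
\Pr[\text{not loud}]\le I\lambda^c+2^g\lambda^{c+1}.
\]
If $\lambda\le2^{-n^2-3}$, which holds for $p\ge1/2$, then $g\lambda\le2^g\lambda\le1/8$. The blocks and $S$ are disjoint, so (a) and (b) then give
\begin{equation}\label{eq:pi}
\Big(\frac{7I}{8}\Big)^kp^L(1-p)^h\ \le\ \pi(p)\ \le\ \Big(\frac{9I}{8}\Big)^kp^L(1-p)^h.
\end{equation}
For all $p$, part (a) gives $\pi(p)\le p^L$. So the interval $[0,1/2]$ contributes at most $2^{-L}$ to~\eqref{eq:owen}.

Let $B=\int_{1/2}^1p^L(1-p)^h\,dp$, a rational number that is computable in polynomial time. Restricting the integral to $[3/4,7/8]$ and using $h+1\le L/6$, we get
\[
B\ge\Big(\frac34\Big)^L8^{-h-1}\ge\Big(\frac{3}{4\sqrt2}\Big)^L\ge2^{-L}.
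\]
Together with~\eqref{eq:owen} and~\eqref{eq:pi}, this yields
\begin{equation}\label{eq:final}
\Big(\frac{7I}{8}\Big)^kB\ \le\ \shapley(D,q,f)\ \le\ 2\Big(\frac{9I}{8}\Big)^kB.
\end{equation}
The oracle returns a $\rho$-approximation $v$ of this value, where $\rho=2^{m^{1-\delta}}$. We have
\[
\frac{\log_2(2\rho)}{k}\le\frac{3L^{1-\delta}\cdot48n^4}{L}=\frac{144n^4}{L^\delta}\le\frac12.
\]
Hence $(v/B)^{1/k}$ lies between $\frac{7}{8\sqrt2}I>0.6\,I$ and $\frac{9\sqrt2}{8}I<1.6\,I$. Computing this root within a factor of $1.1$ gives a $2$-approximation of $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, parts (2) and (3)]
Suppose that the approximation algorithm exists. After amplification, it answers all oracle calls of Theorem~\ref{thm:reduction} correctly with probability at least $3/4$. If $q$ has constructible supports, we generate $M$ in time polynomial in $n$, which contradicts (A1).

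In general, $q$ has minimal supports of infinitely many sizes. For each sufficiently large one, $M$, let $n=\lfloor|M|^{1/\kappa}\rfloor$. Then $n^\kappa\le|M|<(n+1)^\kappa$, so $M$ serves as polynomial advice for all graphs with $n$ vertices. This happens for infinitely many $n$, which contradicts (A2).
\end{proof}

The construction also determines the exact scope of the gap property.

\begin{cor}\label{cor:gap}
A homomorphism-closed query $q$ is bounded if and only if its nonzero Shapley values are at least inverse polynomial in $|D|$.
\end{cor}

\begin{proof}
One direction was shown in Section~\ref{sec:tractable}. For the other, take arbitrarily large minimal supports and let $G$ be a single edge, so $n=2$ and $I=3$. Then $h\ge7k$, $B\le2^{-h}$ and $k\ge m/1536$. By~\eqref{eq:final}, we have $0<\shapley(D,q,f)\le2^{-m/1536}$. Moreover, $|D|$ is polynomial in $|M|$, and $|M|\le m$.
\end{proof}

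\subsection{Query languages with constructible supports}\label{sec:languages}
For the following queries, the classification needs only the standard assumption (A1).

\begin{prop}\label{prop:mso}
An unbounded query that is definable both in Datalog and in monadic second-order logic \textup{(MSO)} has constructible supports.
\end{prop}

\begin{proof}
Let $M$ be a minimal support. Take a derivation tree of the goal over $M$, and use fresh constants for the variables that each rule application introduces. The resulting expansion is a support with a $C$-homomorphism to $M$, and its treewidth is at most a constant $w$ that depends on the program. By~\eqref{eq:size}, a minimal support inside it has at least $|M|$ facts. So the class $\mathcal M$ of minimal supports of treewidth at most $w$ has arbitrarily large members. Minimality is expressible in MSO, by quantifying over the fact to be removed.

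Encode tree decompositions of width $w$ by binary trees over a finite alphabet, so that a label specifies which constants of its bag are \emph{new}, that is, absent from the parent bag. The encodings of the structures that satisfy a fixed MSO sentence are recognized by a finite tree automaton~\cite{Cou90,FFG02}. We apply this to $\mathcal M$, requiring that every constant outside $C$ occurs in a fact.

Accepted trees can have arbitrarily many nodes with a new constant. Walk down from the root, always entering a subtree with the most such nodes. Their number falls from $x$ to at least $(x-1)/2$ in one step. So, in a suitable tree, it takes more distinct values than the automaton has states. Hence two nodes on the walk have the same state in an accepting run, and the context between them contains a new constant. Repeating this fixed context $j$ times gives an accepted tree of size $O(j)$. It encodes a minimal support with at least $(j-|C|)/r$ facts.
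\end{proof}

Monadic Datalog queries and unions of conjunctive two-way regular path queries are definable in both Datalog and MSO. Thus we obtain the following.

\begin{cor}\label{cor:languages}
Assume \textup{(A1)}. Let $q$ be a monadic Datalog query or a union of conjunctive two-way regular path queries. Then $\shapley(D,q,f)$ has an FPRAS if and only if $q$ is equivalent to a UCQ.
\end{cor}

The reduction only uses databases that map to $M$. It therefore respects every restriction on the data that is closed under homomorphic preimages, such as acyclicity. This gives the case left open in~\cite{KK23}.

\begin{cor}\label{cor:dag}
Assume \textup{(A1)}. Let $q$ ask for a path from $s$ to $t\ne s$ whose label belongs to a fixed infinite context-free language. Then, for every $0<\delta<1$, $\shapley(D,q,f)$ has no randomized polynomial-time $2^{m^{1-\delta}}$-approximation, even on acyclic graphs.
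\end{cor}

\begin{proof}
The pumping lemma generates long words of the language in polynomial time. A simple path from $s$ to $t$ that spells such a word is a minimal support, and every graph that maps to it is acyclic. Apply Theorem~\ref{thm:reduction}.
\end{proof}

\begin{rem}\label{rem:sparse}
The general case uses (A2) because the sizes of minimal supports can be arbitrarily sparse. By a theorem of Erd\H{o}s~\cite{Erd59}, there are nonbipartite graphs $G_1,G_2,\dots$ such that both the girth and the chromatic number $\chi_{i+1}$ of $G_{i+1}$ exceed the size of $G_i$ by as much as we wish. None of these graphs maps to another. Let $q$ state that some $G_i$ maps to the database. A support inside $G_i$ has at least $\chi_i$ constants, so $q$ is unbounded. Yet every minimal support is an image of one of $G_1,\dots,G_i$ or has at least $\chi_{i+1}$ constants.\qed
\end{rem}

\section{Related Measures}\label{sec:measures}

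Livshits et al.\ compare the Shapley value with the causal effect and the SHAP score. It is natural to ask whether one of these, or another weighting of coalitions, copes better with recursion. For a fixed probability measure $\mu$ on $[0,1]$, the corresponding \emph{semivalue}~\cite{DNW81} is
\[
\val_\mu(D,q,f)=\int\pi(p)\,d\mu(p).
\]
The uniform measure gives the Shapley value. The point mass at $1/2$ gives the causal effect (Banzhaf power index). The SHAP score, where facts outside the coalition are present with probability $1/2$, equals $\int_0^1\frac12\pi(\frac{1+p}{2})\,dp$. This is half the semivalue of the uniform measure on $[1/2,1]$.

We call $\mu$ \emph{degenerate} if it is supported on $\{0,1\}$. A degenerate semivalue is determined by four evaluations of the query. Our hardness results hold for all others.

\begin{thm}\label{thm:semivalues}
For every nondegenerate $\mu$, Theorem~\ref{thm:reduction} and parts \textup{(2)} and \textup{(3)} of Theorem~\ref{thm:dichotomy} hold with $\val_\mu$ in place of the Shapley value.
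\end{thm}

\begin{proof}
The oracle evaluates $q$ as before, since $\pi$ is constant when $m=1$. Fix a rational $0<a<1/3$ with $\eta=\mu([2a,1-a])>0$, and a rational $0<\theta\le1/12$ with $a^\theta\ge2^{-1/2}$. Apply Proposition~\ref{prop:encoding} with $\ell=\lceil2n^2/a\rceil$ and $k=\lfloor\theta L/(\ell n^2)\rfloor$. For large enough $\kappa$ we have $k\ge1$ and $k=\Omega(L/n^4)$. Also, $h=\ell ck\le\theta L$ and $m\le2L$.

For $p\ge a$ we have $(1-p)^\ell\le e^{-2n^2}\le2^{-n^2-3}$, so~\eqref{eq:pi} holds. The interval $[0,a)$ contributes at most $a^L$. For large $L$,
\[
B_\mu:=\int_{[a,1]}p^L(1-p)^h\,d\mu(p)\ \ge\ \eta(2a)^La^{\theta L}\ \ge\ \eta\,2^{L/2}a^L\ \ge\ a^L.
\]
Hence~\eqref{eq:final} holds with $\val_\mu$ and $B_\mu$.

We estimate $B_\mu$ by a second oracle call. Obtain $D'$ from $D$ by choosing a member of $\mathcal C$ in each block and making all bundles outside it exogenous. A block is now quiet if its $c$ chosen bundles are all empty, and loud otherwise. By (a) and (b), the pivotal probability of $f$ in $D'$ is exactly $p^L(1-p)^h$. So $B_\mu\le\val_\mu(D',q,f)\le2B_\mu$. The ratio of the two oracle answers therefore lies between $(7I/8)^k/(2\rho^2)$ and $2\rho^2(9I/8)^k$. For large enough $\kappa$ we have $(2\rho^2)^{1/k}\le\sqrt2$, and we finish as before.
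\end{proof}

\section{Conclusions}\label{sec:conclusions}

We classified the homomorphism-closed queries by the approximability of the Shapley value. Assuming (A2), those with an FPRAS are exactly the UCQs, and the others admit no polynomial-time $2^{m^{1-\delta}}$-approximation. For queries with constructible supports, it suffices to assume that \bis{} has no FPRAS.

Several questions remain. We proved \bis-hardness and not NP-hardness, and undirected reachability is the natural test case for closing this gap. We do not know whether (A1) suffices for all of Datalog. Our constructions rely on exogenous facts, so the purely endogenous case is not covered. Finally, aggregation changes the boundary. Consider the number of pairs of nodes joined by a nonempty directed path. An edge $(u,v)$ with a nonzero Shapley value adds the pair $(u,v)$ whenever it arrives first. Its value is thus at least $1/m$, and sampling gives an FPRAS although the underlying query is unbounded. A classification for aggregates over recursive queries will therefore need a different criterion.

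\end{document}
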